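# Inverse Minimum Cut Problem with Lower and Upper Bounds: Uniqueness and Prescribed Margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse minimum cut problem with lower and upper bounds asks for the smallest change of the bounds of a directed network that makes a given cut minimum. Its known solution under the $l_1$ norm leaves every old minimum cut tied with the given one. Here the given cut must beat every other $s$–$t$ cut by a prescribed margin $\delta\ge 0$, and the network must keep a feasible flow. This problem is shown to be strongly polynomial under the weighted $l_1$ norm, with $\delta$ part of the input, and feasible instances with integer data have integer optima. For integer data and the unweighted $l_1$ norm, the smallest integer change that makes the cut the *unique* minimum cut is found, if one exists, in $O(nm\,\alpha(m,n))$ time. Here $n$ and $m$ are the numbers of nodes and arcs, and $\alpha$ is the inverse Ackermann function. The integer problem of making two given cuts the only minimum cuts is NP-hard.

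**Keywords:** minimum cut; inverse optimization; unique optimum; submodular flow

## 1. Introduction

In inverse combinatorial optimization, the parameters of a problem are corrected as little as possible in order to make a chosen solution optimal (see the survey [1]). The inverse minimum cut problem under the $l_1$ norm was solved in strongly polynomial time by Yang et al. [2]. Several prescribed cuts were treated in [3], weighted and minimax versions in [4,5], and integer inverse problems with separable convex penalties in [6]. Deaconu and Ciupala [7] allowed both lower and upper bounds to change, a problem denoted IMCUL. Their main theorem states that one maximum flow gives an optimum under the $l_1$ norm, in $O(nm)$ time.

These results make the given solution one optimum among possibly many. In particular, every minimum cut of the initial network is still minimum after the modification of [7]. A minimum cut algorithm run on the modified network may therefore return the same cut as before.

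Uniqueness has been studied in other models. Ahmadian et al. [8] gave approximation algorithms for finding small integer costs that make prescribed solutions, such as paths, uniquely optimal. Gima et al. [9] single out a cut that is already minimum by forcing or forbidding edges, without changing capacities. We know of no earlier exact polynomial algorithm for making a given cut uniquely minimum by a smallest integer change.

This paper studies IMCUL with a margin $\delta\ge0$, denoted IMCULM: every other cut must exceed the given cut by at least $\delta$. The case $\delta=0$ is IMCUL, and the integer case with $\delta=1$ is uniqueness. The theorem of [7] is strengthened as follows.

- IMCULM is strongly polynomial for explicitly given, separable, convex, piecewise linear penalties. It has an integer optimum when it is feasible and the bounds, margin and breakpoints are integers (Theorem 4).
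- For integer data and the $l_1$ norm, it is solved in $O(nm+\delta n(m+\delta n)\alpha(n,n))$ time (Theorem 6). Uniqueness thus costs only an inverse Ackermann factor over [7], and only a constant factor when $m\ge n\log n$ (Corollary 1). The algorithm also handles the integer problem with arbitrary separable convex penalties.
- With $\delta=1$ the problem contains graphic matroid intersection, and its integer analogue for two cuts is NP-hard (Theorem 7).

For real changes, strong polynomiality could also be derived from a compact linear program and Tardos's theorem [10]. That route gives neither integrality, on which the uniqueness problem depends, nor the running time above.

Several known ideas are used. The residual description of all minimum cuts is due to Picard and Queyranne [11]. Expressing rooted connectivity by spanning trees and degree conditions goes back to Edmonds [12] (see also [13]). The coupling of two rooted structures across a cut resembles Schrijver's bibranchings [14], which also have submodular flow formulations [15]. The algorithm follows the primal–dual methods of Fujishige [16] and Frank [17], accelerated by the cyclic scanning of Gabow and Westermann [18] and by Tarjan's transmuters [19]. The new step is a formulation in which the changes of the bounds, the feasible flow and the trees are optimized together, starting from the solution of [7].

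Section 2 recalls the required facts about flows and cuts. Section 3 contains the results and their proofs, Section 4 works through an example, and Section 5 lists open problems.

## 2. Minimum Cut, Maximum Flow and Arborescences

Let $G=(V,A,c,l,s,t)$ be a weakly connected directed network without loops, with $n$ nodes, $m$ arcs and bounds $0\le l\le c$. A *feasible flow* $f$ satisfies $l\le f\le c$ and is conserved at every node other than $s$ and $t$. Its value $v(f)$ is its net outflow at $s$. No sign is imposed on $v(f)$ (see Remark 1). We assume that $G$ has a feasible flow.

For $S,T\subseteq V$, let $(S,T)$ be the set of arcs from $S$ to $T$, and let $\overline S=V-S$. The value of a function on a set of arcs is the sum of its values. A *cut* is identified with its source side $S$, where $s\in S$ and $t\notin S$. Its capacity is
$$c[S]=c(S,\overline S)-l(\overline S,S).$$

The residual network of a feasible flow $f$ contains two copies of each arc $a$: a forward copy of capacity $c(a)-f(a)$ and a reversed copy of capacity $f(a)-l(a)$. Let $r(S,T)$ be the total residual capacity from $S$ to $T$. For every cut $S$,
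$$c[S]-v(f)=r(S,\overline S).\tag{1}$$

Two classical theorems are needed.

**Theorem 1** (see [20])**.** *In a network with a feasible flow, the maximum flow value equals the minimum cut capacity. If the bounds are integers, some maximum flow is integer.*

**Theorem 2** (Edmonds [12]; see [21])**.** *Consider a digraph with root $s$ and capacities $r\ge0$, in which every nonempty node set avoiding $s$ is entered by capacity at least $\delta>0$. There are spanning arborescences directed away from $s$, with nonnegative weights of sum $\delta$, such that those containing any arc $e$ have total weight at most $r(e)$. If $r$ and $\delta$ are integer, the weights can be chosen integer.*

## 3. The Inverse Minimum Cut Problem with a Prescribed Margin

Fix a cut $X$ and a number $\delta\ge0$. A pair $(c',l')$ is *admissible* if $0\le l'\le c'$, the network $G'=(V,A,c',l',s,t)$ has a feasible flow, and its cut capacities satisfy
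$$c'[S]\ge c'[X]+\delta\quad\text{for every cut }S\ne X.\tag{2}$$

For each arc $a$, let $p_a,q_a:\mathbb R\to[0,+\infty]$ be convex penalties with $p_a(c(a))=q_a(l(a))=0$. IMCULM is the problem
$$\min\Big\{\sum_{a\in A}\big(p_a(c'(a))+q_a(l'(a))\big)\ :\ (c',l')\text{ admissible}\Big\}.\tag{3}$$

It is *feasible* if some admissible pair has finite penalty. Infinite penalties can be used to limit or forbid the change of a bound. The $l_1$ norm, given by $p_a(y)=|y-c(a)|$ and $q_a(y)=|y-l(a)|$, defines IMCULM1. In the *integer problem*, $c,l,\delta$ are integer and $c',l'$ are required to be integer.

**Lemma 1.** *Let $f$ be a feasible flow in $G'$ with $f=c'$ on $(X,\overline X)$ and $f=l'$ on $(\overline X,X)$. Then (2) holds if and only if its residual capacities satisfy*
$$\begin{aligned}r(X-T,T)&\ge\delta&&\text{for all nonempty }T\subseteq X-\{s\},\\ r(T,\overline X-T)&\ge\delta&&\text{for all nonempty }T\subseteq \overline X-\{t\}.\end{aligned}\tag{4}$$

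**Proof.** We have $r(X,\overline X)=0$, so (1) gives $c'[S]-c'[X]=r(S,\overline S)$. If $T=X-S$ is nonempty, then $r(S,\overline S)\ge r(X-T,T)$, with equality when $S\subset X$. Every other cut $S\ne X$ has the form $X\cup T$ with $\emptyset\neq T\subseteq\overline X-\{t\}$, and then $r(S,\overline S)=r(T,\overline X-T)$. □

Let $A_1=(X,X)$ and $A_2=(\overline X,\overline X)$. Their elements are the *inner arcs*. The *source side* $(X,A_1)$ and the *sink side* $(\overline X,A_2)$ are viewed as undirected graphs when we speak of their spanning trees.

We build an auxiliary network $H$ with node set $N=V\cup A_1\cup A_2$. It contains the arcs between $X$ and $\overline X$ and a new *return arc* $(t,s)$. Each inner arc $a=(u,v)$ is subdivided by the node $a$ into an upper half $a^+$ and a lower half $a^-$. Their order depends on the side:
$$a^-=(u,a),\ a^+=(a,v)\quad(a\in A_1);\qquad a^+=(u,a),\ a^-=(a,v)\quad(a\in A_2).$$

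A function $g$ on the arcs of $H$ determines new bounds by
$$(c'(a),l'(a))=\begin{cases}\big(g(a),\ \min\{l(a),g(a)\}\big),&a\in(X,\overline X),\\ \big(\max\{c(a),g(a)\},\ g(a)\big),&a\in(\overline X,X),\\ \big(\max\{c(a),g(a^+)\},\ \min\{l(a),g(a^-)\}\big),&a\text{ inner}.\end{cases}\tag{5}$$

The return arc is unrestricted and has cost zero. For any other arc $e$ of $H$, put $\varphi_e(y)=+\infty$ if $y<0$. For $y\ge0$, let $\varphi_e(y)$ be the penalty of the one or two bounds that (5) determines from $g(e)=y$. Each $\varphi_e$ is convex, because $p_a$ and $q_a$ are convex and minimized at $c(a)$ and $l(a)$. Put $\Phi(g)=\sum_e\varphi_e(g(e))$.

Let $P$ be the set of vectors $x$ on $A_1\cup A_2$ whose restriction to each side is a nonnegative combination, of total weight $\delta$, of incidence vectors of spanning trees of that side. For $\delta=0$, let $P=\{0\}$. For $x\in P$ define supplies
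$$\beta_x(v)=\begin{cases}-\delta,&v\in X-\{s\},\\ \delta,&v\in\overline X-\{t\},\\ 0,&v\in\{s,t\},\end{cases}\qquad\beta_x(a)=\begin{cases}x(a),&a\in A_1,\\-x(a),&a\in A_2.\end{cases}$$
These supplies sum to zero. With $\partial g$ denoting net outflow, consider the problem
$$\min\{\Phi(g)\ :\ \partial g=\beta_x\text{ for some }x\in P\}.\tag{6}$$

**Theorem 3.**

*(a) If $g$ is a solution of (6) of finite cost, then (5) gives an admissible pair of penalty $\Phi(g)$.*

*(b) For every admissible pair there is a solution $g$ of (6) whose cost is at most the penalty of that pair. In the integer problem, $g$ can be chosen integer.*

*Hence (5) maps optimum solutions of (6) to optimum solutions of IMCULM, in both the real and the integer problem.*

**Proof.** Take weighted spanning trees representing some $x\in P$. Orient them away from $s$ on the source side and toward $t$ on the sink side. Let $z^+(a)$ and $z^-(a)$ be the total weights of the trees that use $a$ along and against its direction, so that $z^++z^-=x$. Suppose that functions $f$ on $G$ and $g$ on $H$ agree on the arcs between $X$ and $\overline X$, and that
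$$g(a^+)=f(a)+z^+(a),\qquad g(a^-)=f(a)-z^-(a)\qquad(a\text{ inner}).\tag{7}$$

Then $\partial g(a)=\beta_x(a)$ for every inner arc $a$. Now ignore the return arc. At $v\in X$, the value $\partial g(v)$ equals $\partial f(v)$ minus the weight of the oriented tree arcs entering $v$. At $v\in\overline X$, it equals $\partial f(v)$ plus the weight of those leaving $v$. These weights are $0$ at $s$ and $t$, and $\delta$ elsewhere. Consequently, under (7),
$$\partial g=\beta_x\iff f\text{ is conserved outside }\{s,t\}\text{ and the return arc carries }v(f).\tag{8}$$

(a) The equation at node $a$ says that $g(a^+)-g(a^-)=x(a)$. Therefore (7) defines $f$ consistently, and $f$ is conserved by (8). By (5) we have $l'\ge0$ and, on inner arcs,
$$c'-f\ge z^+,\qquad f-l'\ge z^-.$$
Also $l'\le f=c'$ on $(X,\overline X)$ and $l'=f\le c'$ on $(\overline X,X)$. Thus $f$ is feasible in $G'$, and the weighted oriented trees fit in its residual network.

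Each source-side tree enters every nonempty $T\subseteq X-\{s\}$, and each sink-side tree leaves every nonempty $T\subseteq\overline X-\{t\}$. So (4) holds, and Lemma 1 gives (2). The penalty is $\Phi(g)$ by definition.

(b) The cut $X$ is minimum in $G'$. By Theorem 1 and (1), a maximum flow $f$ of $G'$ satisfies the hypothesis of Lemma 1, so (4) holds. If $\delta>0$, apply Theorem 2 to the residual network on $X$ with root $s$, and to the reversed residual network on $\overline X$ with root $t$. This gives weighted trees with $z^+\le c'-f$ and $z^-\le f-l'$. If $\delta=0$, take $z^\pm=0$.

Define $g$ by (7), with flow $v(f)$ on the return arc. By (8) it is a solution of (6). In the integer problem, $f$ and $z^\pm$ can be chosen integer.

On inner arcs, $0\le l'(a)\le g(a^-)\le g(a^+)\le c'(a)$. On the arcs between $X$ and $\overline X$, one bound equals $g(a)$ as in (5), and $l'(a)\le g(a)\le c'(a)$. Hence every bound that (5) produces from $g$ lies between its initial value and its value in $G'$. By convexity, its penalty is no larger than in $G'$. □

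**Theorem 4.** *Let the data be rational, and let the penalties be piecewise linear on closed intervals and given by their pieces. Then IMCULM is solved, or found infeasible, in strongly polynomial time. If it is feasible and $c$, $l$, $\delta$ and all finite endpoints of the pieces are integers, then an integer optimum of the real problem exists and is found in strongly polynomial time.*

**Proof.** If $\delta>0$ and a side is disconnected, then $P$ is empty and the problem is infeasible. Otherwise, let $\mathrm{rk}_i$ be the graphic rank function on $A_i$. For $Z\subseteq N$ put
$$\rho(Z)=\delta\Big(|Z\cap(\overline X-\{t\})|-|Z\cap(X-\{s\})|+\mathrm{rk}_1(Z\cap A_1)+\mathrm{rk}_2(A_2-Z)-\mathrm{rk}_2(A_2)\Big).$$
This function is submodular, and $\rho(\emptyset)=\rho(N)=0$.

The spanning tree polytope of a connected graph is defined by the inequalities $x(Z)\le\mathrm{rk}(Z)$, with equality for the whole edge set [21]. Apply this to both sides, taking complements on the sink side. The constraint of (6) becomes
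$$\partial g(Z)\le\rho(Z)\quad\text{for all }Z\subseteq N.$$

After each arc is replaced by parallel arcs, one for each linear piece of its cost, (6) is a minimum cost submodular flow problem. Its cost is bounded below by zero. Such problems are solvable in strongly polynomial time [22], with an integer optimum when $\rho$ and the arc bounds are integer [23]. Theorem 3 completes the proof. □

A much faster algorithm exists for the integer problem with a small margin. **From now on the problem is integer.**

A *state* consists of an integer function $g$ of finite cost, potentials $\pi:N\to\mathbb R$, and spanning trees $F_1,\dots,F_\delta$ of each side. Let $x(a)$ count the trees containing $a$. The *excess* of a node is $\mathrm{ex}(v)=\beta_x(v)-\partial g(v)$. The excesses sum to zero. Two kinds of arcs on $N$ describe how a unit of excess can be moved from tail to head.

- **Flow arcs.** An arc $e=(u,v)$ of $H$ gives an arc $u\to v$ of cost $\varphi_e(g(e)+1)-\varphi_e(g(e))$ and an arc $v\to u$ of cost $\varphi_e(g(e)-1)-\varphi_e(g(e))$. Using them changes $g(e)$ by $+1$ and $-1$, respectively. Arcs of infinite cost are omitted.
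- **Exchange arcs.** Let $b\notin F_i$ be an inner arc of the same side as $F_i$, and let $a$ lie on the path of $F_i$ joining the ends of $b$. This gives an arc of cost zero, directed $a\to b$ on the source side and $b\to a$ on the sink side. Using it replaces $a$ by $b$ in $F_i$. The arc is *kept* if $i=1$ or $b\in F_{i-1}$.

Let $D$ consist of the flow arcs and the kept exchange arcs. The *reduced cost* of $u\to v$ is its cost plus $\pi(u)-\pi(v)$. An arc is *tight* if its reduced cost is zero. The state is *proper* if no arc of $D$ has negative reduced cost.

**Lemma 2.** *A state is proper if and only if both of the following hold:*

*(i) for each arc $e=(u,v)$ of $H$ and each integer $y$,*
$$\varphi_e(y)\ge\varphi_e(g(e))+(\pi(v)-\pi(u))(y-g(e));\tag{9}$$

*(ii) for the weights $\pi(a)$, all source-side trees have maximum weight and all sink-side trees have minimum weight.*

**Proof.** By convexity, (i) says that the flow arcs have nonnegative reduced costs. By the exchange criterion for optimal spanning trees, (ii) says the same of all exchange arcs, kept or not. It remains to show that every exchange arc can be replaced by a path of kept exchange arcs.

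Consider the sink side; for the source side, reverse all exchange arcs. Let $R$ be the set of inner arcs reachable from $b$ by kept exchange arcs, including $b$. In the graphic matroid, $R\cap F_1$ spans $R$, and $R\cap F_i$ spans $R\cap F_{i-1}$ for $i\ge2$. Thus $R\cap F_i$ spans $b$ for every $i$. The path of $F_i$ joining the ends of $b$ therefore lies in $R$. □

**Lemma 3.** *For a proper state and any integer solution $g'$ of (6),*
$$\Phi(g')\ge\Phi(g)-\sum_{v\in N}\pi(v)\,\mathrm{ex}(v).\tag{10}$$

**Proof.** Let $\partial g'=\beta_{x'}$ with $x'\in P$. Summing (9) with $y=g'(e)$ gives
$$\Phi(g')-\Phi(g)\ge\pi\cdot(\partial g-\partial g')=\pi\cdot(\beta_x-\beta_{x'})-\pi\cdot\mathrm{ex}.$$
By Lemma 2(ii), $\pi\cdot\beta_x\ge\pi\cdot\beta_{x'}$. □

**Lemma 4.** *In a proper state, consider the simple tight paths of $D$ from a node of positive excess to a node of negative excess. Let $Q$ be one with the fewest exchange arcs. Using all arcs of $Q$ simultaneously gives a proper state whose total positive excess is smaller by one.*

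**Proof.** Fix one tree $F$, and let $u_1\to v_1,\dots,u_k\to v_k$ be its exchange arcs in their order on $Q$. They match the elements removed from $F$ with the elements inserted. By the unique matching lemma for matroids [21, Chapter 39], the result is a spanning tree if no other perfect matching of these elements consists of exchangeable pairs.

Suppose that the arcs $u_j\to v_{\tau(j)}$ form another such matching. They are kept, since being kept depends only on the tree and the inserted element. Their reduced costs are nonnegative and sum to $\sum_j(\pi(u_j)-\pi(v_j))=0$, so all are tight. Some $j$ has $\tau(j)>j$. The arc $u_j\to v_{\tau(j)}$ then shortens $Q$ to a tight path with fewer exchange arcs, a contradiction.

Thus every tree remains a spanning tree. Its weight is unchanged because the exchanges are tight, so Lemma 2(ii) still holds. After a tight flow arc is used, the opposite flow arc is tight, and a further unit in the same direction has nonnegative reduced cost by convexity. So (i) also holds. Only the excesses of the two ends of $Q$ change, each by one unit toward zero. □

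For the $l_1$ norm, the solution of [7] provides the starting point.

**Lemma 5.** *Consider IMCULM1. Let $f$ be an integer maximum flow and $S$ a minimum cut of $G$. Let $g$ equal $f(a)$ on $a$, or on both halves of $a$, and $v(f)$ on the return arc. Put $\pi(v)=\mathbf 1_X(v)-\mathbf 1_S(v)$ for $v\in V$. For an inner arc $a=(u,v)$, put*
$$\pi(a)=\min\{\pi(u),\pi(v)\}\quad(a\in A_1),\qquad \pi(a)=\max\{\pi(u),\pi(v)\}\quad(a\in A_2).$$
*Then $\partial g=0$ and (9) holds.*

**Proof.** Clearly $\partial g=0$. We check that the potential difference along each arc $e$ is a subgradient of $\varphi_e$ at $g(e)$. On the return arc this difference is zero.

For $a=(u,v)\in A$, let $\sigma=\mathbf 1_S(u)-\mathbf 1_S(v)$. By (1) and Theorem 1, $f(a)=c(a)$ if $\sigma=1$, and $f(a)=l(a)$ if $\sigma=-1$. Below we drop the argument $a$ and write $y_+=\max\{y,0\}$.

**Case 1:** $a\in(X,\overline X)$. The difference is $\sigma-1$ and the cost is $|y-c|+(l-y)_+$. This cost has the subgradient $-1$ throughout $[l,c]$, the subgradient $0$ at $c$, and the subgradient $-2$ at $l$.

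**Case 2:** $a\in(\overline X,X)$. The difference is $\sigma+1$ and the cost is $|y-l|+(y-c)_+$. This cost has the subgradient $1$ throughout $[l,c]$, the subgradient $2$ at $c$, and the subgradient $0$ at $l$.

**Case 3:** $a$ is inner. The differences along $a^+$ and $a^-$ are $\max\{\sigma,0\}$ and $\min\{\sigma,0\}$. The costs are $(y-c)_+$ and $(l-y)_+$. Both have the subgradient $0$ throughout $[l,c]$. The first has the subgradient $1$ at $c$, and the second has $-1$ at $l$. □

These lemmas lead to the following algorithm.

**AIMCULM**

1. Find an integer $g$ of finite cost with $\partial g=0$, and potentials $\pi$ satisfying (9). For the $l_1$ norm, use Lemma 5. Otherwise, compute an optimum integer convex cost circulation in $H$ and its potentials [20, Chapter 14]. If there is no circulation of finite cost, report infeasibility.
2. If $\delta>0$ and a side is disconnected, report infeasibility. Otherwise, take $\delta$ copies of a maximum $\pi$-weight spanning tree of the source side and $\delta$ copies of a minimum $\pi$-weight spanning tree of the sink side.
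3. While some node has positive excess:
   - Let $d(v)$ be the distance in $D$, under reduced costs, from the nodes of positive excess to $v$. Let $\Delta$ be the least distance to a node of negative excess.
   - If $\Delta=\infty$, report infeasibility.
   - Replace $\pi(v)$ by $\pi(v)+\min\{d(v),\Delta\}$ for all $v$.
   - Choose and use a path as in Lemma 4.
4. Return the bounds $(c^*,l^*)$ given by (5).

For the $l_1$ norm and $\delta=0$, Step 3 is empty and the output is the solution of [7].

**Theorem 5.** *AIMCULM solves the integer IMCULM, or correctly reports infeasibility, in at most $\delta(n-2)$ iterations of Step 3.*

**Proof.** A pair admissible for $\delta$ is also admissible for margin zero. Hence the reports in Steps 1 and 2 are correct by Theorem 3. After Step 2 the state is proper by Lemma 2. Its total positive excess is $\delta(|X|-1)+\delta(|\overline X|-1)=\delta(n-2)$.

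Suppose that $\Delta<\infty$. For an arc $u\to v$ of reduced cost $\gamma\ge0$,
$$\min\{d(v),\Delta\}\le\min\{d(u),\Delta\}+\gamma.$$
So the new potentials keep the state proper. They also make a shortest path to a nearest node of negative excess tight. Lemma 4 then lowers the total positive excess by one. When all excesses are zero, $g$ is optimum by Lemma 3, and Theorem 3 applies.

Suppose that $\Delta=\infty$, and let $Z$ be the set of nodes at finite distance. No arc of $D$ leaves $Z$, so adding any $M>0$ to the potentials outside $Z$ keeps the state proper. The total excess outside $Z$ is negative. The right side of (10) therefore tends to $+\infty$ with $M$, and (6) has no integer solution of finite cost. □

The digraph $D$ may have of the order of $nm$ exchange arcs, so they are not listed. Instead we use Tarjan's *transmuter* [19]. Given a spanning tree of a graph with $n'$ nodes and $m'$ edges, this is an acyclic digraph with a source for each tree edge and a sink for each non-tree edge. A source $a$ reaches a sink $b$ exactly when $a$ lies on the tree path joining the ends of $b$. Its size and construction time are $O(m'\alpha(m',n'))$.

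**Theorem 6.** *For the integer IMCULM1, the time complexity of AIMCULM is*
$$O\big(nm+\delta n(m+\delta n)\,\alpha(n,n)\big).$$
*For arbitrary convex penalties, each evaluated in constant time, the time after Step 1 is at most this bound multiplied by $O(\log(m+\delta n))$.*

**Proof.** For the $l_1$ norm, Step 1 takes $O(nm)$ time [24,25]. Step 2 takes $O(nm+\delta n)$ time. Put $L=(m+\delta n)\alpha(n,n)$. We show that an iteration takes $O(L)$ time for the $l_1$ norm and $O(L\log L)$ time in general.

On each side, build a transmuter for $F_1$ in the whole side, and one for $F_i$ in the graph $F_i\cup F_{i-1}$ for each $i\ge2$. The latter graphs have fewer than $2n$ edges, so the total size is $O(L)$. Reverse the sink-side transmuters, give all transmuter arcs cost zero, and identify sources and sinks with the corresponding nodes of $N$. The kept exchange arcs are now represented exactly by the paths through single transmuters.

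In each transmuter, delete the internal nodes that cannot be reached from $N$. In topological order, give each remaining internal node the least potential of its predecessors. This is the least potential of a node of $N$ that reaches it within the transmuter. Since the state is proper, all transmuter arcs have nonnegative reduced costs. Along a path representing $u\to v$, they sum to $\pi(u)-\pi(v)$.

Dijkstra's algorithm on this graph, together with the flow arcs, gives $\min\{d,\Delta\}$ in $O(L\log L)$ time. After updating $\pi$, recompute the internal potentials. Among the tight arcs, give length one to those going from $N$ into a transmuter, and length zero to the rest. A breadth-first search with lengths $0$ and $1$ finds the path of Lemma 4 in $O(L)$ time.

For the $l_1$ norm, flow arcs have integer costs in $[-2,2]$, and each has an end in $V$. A simple path therefore contains at most $2n$ flow arcs and costs at most $4n$. Let the path of the current iteration go from $u$ to $v$. Then $u$ had positive excess and $v$ had negative excess in all earlier iterations. So $\pi(u)$ has never changed, while $\pi(v)$ has increased by every value of $\Delta$ so far.

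Initially $\pi(v)-\pi(u)\ge-2$. Now $\pi(v)-\pi(u)\le4n$, because the path is tight. Hence every finite $\Delta$ is at most $4n+2$. Dijkstra's algorithm can thus use $4n+3$ buckets and ignore larger labels, which takes $O(L)$ time. □

**Corollary 1.** *For integer bounds, an integer change of least $l_1$ norm that makes $X$ the unique minimum cut and keeps a feasible flow is found, or shown not to exist, in $O(nm\,\alpha(m,n))$ time. This is $O(nm)$ when $m\ge n\log n$.*

**Proof.** For integer bounds, uniqueness is (2) with $\delta=1$. Each iteration then builds one transmuter per side. Padding a side with dummy pendant and parallel edges, to $n$ nodes and between $m$ and $m+n$ edges, shows that this takes $O(m\,\alpha(m,n))$ time. Finally, $\alpha(m,n)=O(1)$ when $m\ge n\log n$. □

**Remark 1.** By (8), the return arc carries the maximum flow value of the modified network. The convention of [7] that flow values are positive is therefore obtained in the integer problem by giving this arc the lower bound $1$. If $G$ has a feasible flow of positive value, the proofs are unchanged.

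The last theorem shows that matroids arise from the problem itself, and that the integer result does not extend to two cuts unless P = NP.

**Theorem 7.**

*(a) Computing the largest size of a common forest of two loopless graphs on the same edge set reduces in linear time to the integer IMCULM1 with $\delta=1$, $c\equiv1$ and $l\equiv0$.*

*(b) It is NP-hard to find an integer change of least $l_1$ norm that keeps a feasible flow and makes two given cuts the only minimum cuts.*

**Proof.** (a) Let the graphs be $(V_1,E)$ and $(V_2,E)$, with $V_1\cap V_2=\emptyset$, and let $\nu$ be the largest size of a common forest. Create arcs $(s,w)$ for $w\in V_1$ and $(w,t)$ for $w\in V_2$. For each $h\in E$, create two nodes $h_1,h_2$ and the arc $(h_1,h_2)$. Add arcs to $h_1$ from the ends of $h$ in $V_1$, and arcs from $h_2$ to the ends of $h$ in $V_2$. Let $X=\{s\}\cup V_1\cup\{h_1:h\in E\}$. We show that the optimum is $|E|-\nu$.

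Given a common forest $I$, set $c'(h_1,h_2)=0$ for $h\notin I$. Root the components of $I$ in both graphs, and send one unit through each $h\in I$ by way of its two child ends. In the residual network, $s$ reaches every root in $V_1$, each parent reaches its children, and each $h_1$ is reached from an end of $h$. Symmetrically, every node of $\overline X$ reaches $t$. By Lemma 1 the pair is admissible, and its penalty is $|E|-|I|$.

Conversely, the matroid intersection theorem [21] gives a partition $E=E_1\cup E_2$ such that the rank of $E_1$ in the first graph and the rank of $E_2$ in the second sum to $\nu$. Let $(Z,K)$ be a component of $(V_1,E_1)$. Inequality (2) for the cut $X-Z-\{h_1:h\in K\}$, together with $l'\ge0$, gives
$$\sum_{w\in Z}c'(s,w)-\sum_{h\in K}c'(h_1,h_2)\ge1.$$
These upper bounds must therefore change by at least $|K|-(|Z|-1)$ in total. The same holds for the components of $(V_2,E_2)$, and all the arc sets involved are disjoint. Summing gives the lower bound $|E|-\nu$.

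(b) We reduce from the directed Hamiltonian cycle problem. Given a digraph $(Y,E)$ with $|Y|\ge2$, put $l=c=0$ on $E$. Choose $w\in Y$ and add arcs $(s,w)$ and $(w,t)$ with $l=0$ and $c=1$. The prescribed cuts are $\{s\}$ and $\{s\}\cup Y$. Raising $c$ to $1$ along a Hamiltonian cycle costs $|Y|$. The two prescribed cuts then have capacity $1$, and all others have capacity at least $2$.

Conversely, take any valid modification and a maximum flow $f$. It saturates both added arcs, and its restriction to $E$ is a circulation. For $\emptyset\ne Z\subsetneq Y$, the cut $\{s\}\cup Z$ is not minimum. By (1), either an arc of $E$ leaves $Z$ with $c'>0$, or an arc of $E$ enters $Z$ with positive flow. In the second case flow also leaves $Z$, so the first case always holds.

The arcs of $E$ with $c'\ge1$ thus form a strongly connected spanning subgraph. If the change is at most $|Y|$, this subgraph has at most $|Y|$ arcs and is a Hamiltonian cycle. □

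## 4. Example

Consider the network below, with $X=\{s,1\}$, $\delta=1$ and the $l_1$ norm. All lower bounds equal $1$. The table also shows a maximum flow $f$ and the optimum upper bounds $c^*$.

| Arc | $(s,1)$ | $(1,2)$ | $(1,3)$ | $(1,t)$ | $(2,3)$ | $(2,t)$ | $(3,t)$ |
|---|---|---|---|---|---|---|---|
| $c$ | 6 | 3 | 2 | 2 | 1 | 2 | 3 |
| $f$ | 6 | 3 | 2 | 1 | 1 | 2 | 3 |
| $c^*$ | 6 | **2** | **1** | 2 | 1 | 2 | 3 |

Here $c[X]=7$, and the minimum cut $\{s\}$ has capacity $6$. From the flow $f$, the algorithm of [7] lowers $c(1,t)$ to $1$. Five cuts are then minimum: $\{s\}$, $X$, $X\cup\{2\}$, $X\cup\{3\}$ and $X\cup\{2,3\}$.

AIMCULM starts with $\pi(1)=1$ and all other potentials zero. Write $[uv]$ for the node subdividing $(u,v)$, and take the trees $\{(s,1)\}$ and $\{(2,3),(3,t)\}$. The nodes $[s1],2,3$ have excess $1$, and the nodes $1,[23],[3t]$ have excess $-1$. Three tight paths are used:

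1. $2\to1$, of cost $1$;
2. $[s1]\to s\to t\to[3t]$, of cost $0$;
3. $3\to1\to t\to[2t]\to[23]$, of cost $0$.

The last path restores $c(1,t)$ and replaces $(2,3)$ by $(2,t)$ in the sink-side tree. The total change is $2$. The cut $X$ now has capacity $5$, and every other cut has capacity at least $6$.

Undoing the first change was necessary. The differences
$$c[X\cup\{2\}]-c[X]=c(2,3)+c(2,t)-c(1,2),$$
$$c[X\cup\{3\}]-c[X]=c(3,t)-l(2,3)-c(1,3)$$
are initially zero. They involve disjoint sets of bounds, and neither involves $c(1,t)$. Keeping the solution of [7] and breaking its ties afterwards would therefore cost at least $3$.

## 5. Conclusions

The strongly polynomial solution of IMCUL was extended from margin zero to every margin, for separable convex piecewise linear penalties. For integer data and the $l_1$ norm, the optimum change making the given cut uniquely minimum is found within an inverse Ackermann factor of the $O(nm)$ bound of [7].

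The running time of AIMCULM is polynomial in $\delta$, so for large margins the strongly polynomial bound relies on general submodular flow algorithms. It remains open whether a bound close to $O(nm)$ holds independently of $\delta$, and whether the inverse Ackermann factor can be removed for sparse networks.
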